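\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Gd}{\mathbb{G}_{\mathrm{div}}}
\newcommand{\Vd}{\mathbb{V}_{\mathrm{div}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The HJB equation of the Cahn--Hilliard--Navier--Stokes system]
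{A short proof of the viscosity characterization of the value function for the
two-dimensional local Cahn--Hilliard--Navier--Stokes system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the local Cahn--Hilliard--Navier--Stokes system with a regular
potential in a smooth bounded planar domain, controlled by a force that ranges
over a ball of $L^2$. Dharmatti and Perisetti characterized the value function,
for costs satisfying Lipschitz conditions on bounded sets, as the unique
viscosity solution of polynomial growth of a Hamilton--Jacobi--Bellman equation.
We give a short, self-contained proof, with the same notion of solution and
including their comparison principle for general Hamiltonians. Existence follows
from the lower semicontinuity of one extended-valued function. Comparison follows
from one passage to the limit, with a Galerkin projection of the energy as
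barrier. Polynomial growth is not needed: uniqueness holds among solutions that
are bounded on bounded sets and attain the terminal value uniformly on such sets.
\end{abstract}

\keywords{Cahn--Hilliard--Navier--Stokes system, dynamic programming,
Hamilton--Jacobi--Bellman equation, viscosity solution, comparison principle}
\subjclass[2020]{35F21, 49L20, 49L25, 76D55}
\maketitle

\section{Introduction}

Model H of Hohenberg and Halperin \cite{HH} describes two incompressible fluids of
equal density separated by a thin diffuse interface. Let $\Omega\subset\R^2$ be a
smooth bounded domain. The order parameter $\varphi$ and the velocity $\bu$ satisfy
\begin{equation}\label{chns}
\begin{aligned}
\varphi_t+\bu\cdot\nabla\varphi&=\Delta\mu, &\quad \mu&=-\Delta\varphi+f(\varphi),\\
\bu_t-\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\pi&=\mu\nabla\varphi+U, &\quad
\operatorname{div}\bu&=0
\end{aligned}
\end{equation}
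in $\Omega\times(0,T)$, with $\bu=0$ and
$\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=0$ on $\partial\Omega$.
Here $f$ is the derivative of a regular potential and the force $U$ is the control.
As in the control problem of \cite{DP}, the physical constants equal one and
$\varphi$ has mean zero. For the well-posedness theory of \eqref{chns} we refer to
\cite{Boyer,GG,GMT}.

Dynamic programming for \eqref{chns} leads to a Hamilton--Jacobi--Bellman (HJB)
equation on a Hilbert space. Viscosity solutions, introduced in \cite{CL83}, were
extended to such equations with unbounded terms by Crandall and Lions \cite{CL90}
and Ishii \cite{Ishii92}, among others. The Navier--Stokes case was treated by
Gozzi, Sritharan and \'Swi\k{e}ch \cite{GSS02,GSS05} and by Shimano \cite{Shimano}.
Related work concerns the Cahn--Hilliard equation \cite{Feng}, the convective
Brinkman--Forchheimer equations \cite{GM} and, with a different notion of solution,
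locally monotone evolution inclusions \cite{JK}.

The coupled system was studied by Dharmatti and Perisetti \cite{DP}, following the
method of \cite{GSS05}. Their main result has two parts. The value function is a
viscosity solution \cite[Theorem 4.4]{DP}, and comparison holds between
subsolutions and supersolutions of polynomial growth for a general class of
Hamiltonians \cite[Theorem 5.2]{DP}. We know of no other proof. Our aim is to
prove both parts briefly, with the same test functions, under hypotheses implied by
theirs, and without using any result of \cite{DP}. There are three simplifications.

First, in divergence form all the nonlinear terms are quadratic in
$(\varphi,f'(\varphi),\nabla\varphi,\bu)$, so they can be estimated together. The
system enters the rest of the proof only through the four inequalities of Lemmas
\ref{lem:drift} and \ref{lem:energy}. Strong solutions are never used.

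Second, the rate at which the drift decreases a test function is lower
semicontinuous on the state space if it is given the value $+\infty$ at irregular
points. This yields the regularity of contact points and both viscosity
inequalities at once. It replaces the separate regularity argument and the
term-by-term limits of \cite[Section 4]{DP}.

Third, we localize the comparison argument with the physical energy $E$, for which
the coupling terms cancel and the potential term is part of the dissipation. The
weight used in \cite{DP} has neither property, and the resulting terms must be
controlled there through three successive limits, on balls that grow in the last
one. In general $E$ is not a test function, but its composition with a finite-rank
projection may be added to any test function. This lets us fix the ball and all
weights in advance and take a single limit. The argument also removes the
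polynomial growth hypothesis.

Several ingredients are borrowed. Doubling the variables in a negative norm comes
from \cite{CL90}, and absorbing the convective term by the dissipation of a radial
test function comes from \cite{GSS02,GSS05}. Negative-norm estimates for
differences of solutions of \eqref{chns} appear in \cite{GMT}. Semicontinuous
extensions of unbounded terms and penalization by an energy are used in
\cite{Ishii92,FK}; see also \cite{CKT}. Our barrier is modelled on the
finite-dimensional cone-of-dependence argument \cite{CL83,Ishii84}. What we add is a
way to use these ideas within the test functions of \cite{DP}, through Lemmas
\ref{lem:energy} and \ref{lem:cutoff}.

Section \ref{sec:setting} contains the four inequalities and their consequences
for trajectories. Section \ref{sec:dpp} treats the value function and dynamic
programming. Existence is proved in Section \ref{sec:hjb} (Theorem
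\ref{thm:existence}). Comparison and uniqueness are proved in Section
\ref{sec:unique} (Theorem \ref{thm:comparison} and Corollary \ref{cor:main}).

\section{Mathematical setting}\label{sec:setting}

We write $\|\cdot\|$ and $\|\cdot\|_4$ for the norms of $L^2(\Omega)$ and
$L^4(\Omega)$. Let $\Gd$ and $\Vd$ be the closures in $L^2$ and $H^1$ of the smooth,
compactly supported, divergence-free vector fields. Let $A$ be the Stokes operator,
and let $B_N$ be $-\Delta$ with Neumann conditions on functions of mean zero. The
state space is
\[
X=D(B_N^{1/2})\times\Gd,\qquad |x|^2=\|\nabla\rho\|^2+\|\bv\|^2
\quad\text{for }x=(\rho,\bv),
\]
and $\cB_R=\{x\in X:|x|\le R\}$. The operator $\cA(\rho,\bv)=(B_N^2\rho,A\bv)$ is
positive and self-adjoint in $X$, with compact inverse. The space
$X_1=D(\cA^{1/2})=D(B_N^{3/2})\times\Vd$ and its dual $X_{-1}$ have norms
\[
|x|_1^2=\|\nabla B_N\rho\|^2+\|\nabla\bv\|^2,\qquad
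|x|_{-1}^2=\|B_N^{-1/2}\rho\|^2+\|A^{-1/2}\bv\|^2,
\]
and the embeddings $X_1\subset X\subset X_{-1}$ are compact. The bracket
$\ip{\cdot}{\cdot}$ denotes the scalar product of $X$ and the duality that extends
it. Gradients $D$ are taken with respect to this scalar product.

Let $P_n$ be the spectral projection of $\cA$ for the interval $[0,n]$. It has
finite rank. On the first component it acts as the $L^2$-orthogonal projection
$\Pi_n$ onto the eigenfunctions of $B_N$ with eigenvalue at most $\sqrt n$. If
$x_n\rightharpoonup x$ in $X$, then $P_nx_n\rightharpoonup x$.

We use the following standard tools (see for instance \cite{Temam}): $H^2$
regularity for $A$ and $B_N$; the compact embeddings $H^1\subset L^q$ for
$q<\infty$; Ladyzhenskaya's inequality $\|\phi\|_4^2\le C\|\phi\|\|\phi\|_{H^1}$;
the Aubin--Lions lemma; and the embedding
\begin{equation}\label{class}
L^2(t,T;X_1)\cap H^1(t,T;X_{-1})\subset C([t,T];X),
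\end{equation}
with the identity $(|Y|^2)'=2\ip{Y'}{Y}$ for $Y$ in the left-hand space.

The following hypothesis is in force throughout.
\begin{itemize}
\item[(\textbf{A1})] $f\in C^2(\R)$, $\liminf_{|s|\to\infty}f'(s)>0$, and
$|f''(s)|\le C(1+|s|^{r-1})$ for some $r\ge1$.
\end{itemize}
Then $f$ has a primitive $F\ge0$. For $m\ge1$ put
\[
h_m(x)=(1+\|\nabla\rho\|^2)^m+(1+\|\bv\|^2)^m,\qquad
E(x)=\frac{1+|x|^2}2+\int_\Omega F(\rho),\qquad E_n=E\circ P_n .
\]
The energy $E$ is continuous on $X$, bounded on balls, and weakly sequentially
lower semicontinuous. The function $E_n$ is $C^1$, and $DE_n$ takes values in the
finite-dimensional space $P_nX$.

Identify a force $U\in\Gd$ with $(0,U)\in X$. Then \eqref{chns} is the equation
\begin{equation}\label{state}
Y'+\cF(Y)=U\quad\text{on }(t,T),\qquad Y(t)=x,
\end{equation}
for $Y=(\varphi,\bu)$. Here $\cF:X_1\to X_{-1}$ is given, for $x=(\rho,\bv)$ and
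$p=(\psi,\bw)$ in $X_1$ and $\mu=B_N\rho+f(\rho)$, by
\begin{equation}\label{drift}
\ip{\cF(x)}{p}=\int_\Omega\Big[\nabla\mu\cdot\nabla B_N\psi
+(\bv\cdot\nabla\rho)B_N\psi+\nabla\bv:\nabla\bw
+(\bv\cdot\nabla)\bv\cdot\bw-(\bw\cdot\nabla\rho)B_N\rho\Big].
\end{equation}
Integration by parts gives $\cF=\cA+N$, where
\begin{equation}\label{N}
\ip{N(x)}{p}=\int_\Omega\Big[(f'(\rho)\nabla\rho-\rho\bv)\cdot\nabla B_N\psi
-(\bv\otimes\bv+\nabla\rho\otimes\nabla\rho):\nabla\bw\Big].
\end{equation}

\begin{lemma}\label{lem:drift}
For $R>0$ and $m\ge1$ there is a constant $C$ such that, for all
$x,y\in X_1\cap\cB_R$ and $M=1+|x|_1+|y|_1$,
\begin{align}
|N(x)-N(y)|_{-1}&\le CM|x-y|^{1/2},\label{cont}\\
\ip{\cF(x)-\cF(y)}{\cA^{-1}(x-y)}&\ge\tfrac12|x-y|^2-CM^2|x-y|_{-1}^2,\label{mono}\\
\ip{\cF(x)}{Dh_m(x)}&\ge|x|_1^2-C.\label{coer}
\end{align}
In particular $|\cF(x)|_{-1}\le C(1+|x|_1)$, since $N(0)=0$.
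\end{lemma}

\begin{proof}
The coefficients of $\nabla B_N\psi$ and $\nabla\bw$ in \eqref{N} are quadratic
forms in $z(x)=(\rho,f'(\rho),\nabla\rho,\bv)$. By (A1) and the Sobolev embedding,
$\rho\mapsto(\rho,f'(\rho))$ is Lipschitz from bounded sets of $H^1$ into $L^4$.
Applying Ladyzhenskaya's inequality to the other two entries, we get
\[
\|z(x)\|_4+\|z(y)\|_4\le CM^{1/2},\qquad \|z(x)-z(y)\|\le C|x-y|,\qquad
\|z(x)-z(y)\|_4\le CM^{1/2}|x-y|^{1/2}.
\]
H\"older's inequality with exponents $(4,4,2)$ gives \eqref{cont}.

For $p=\cA^{-1}(x-y)$, the pair $(\nabla B_N\psi,\nabla\bw)$ has $L^2$ norm
$|x-y|_{-1}$. By elliptic regularity its $H^1$ norm is at most $C|x-y|$.
Ladyzhenskaya's inequality and H\"older's inequality with exponents $(4,2,4)$ give
\[
|\ip{N(x)-N(y)}{p}|\le CM^{1/2}|x-y|^{3/2}|x-y|_{-1}^{1/2}
\le\tfrac12|x-y|^2+CM^2|x-y|_{-1}^2 .
\]
Since $\ip{\cA(x-y)}{p}=|x-y|^2$, this proves \eqref{mono}.

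Finally, $Dh_m(x)=(a_1\rho,a_2\bv)$ with scalars $2\le a_1,a_2\le C$, so
$\ip{\cA x}{Dh_m(x)}\ge2|x|_1^2$. The term $\bv\otimes\bv:\nabla\bv$ has integral
zero. Moreover $\|B_N\rho\|^2\le|x||x|_1$ gives
$\|\nabla\rho\|_4^2\le C|x|_1^{1/2}$. Hence $f'(\rho)\nabla\rho$, $\rho\bv$ and
$\nabla\rho\otimes\nabla\rho$ have $L^2$ norms at most $C(1+|x|_1)^{1/2}$. Thus
$|\ip{N(x)}{Dh_m(x)}|\le C(1+|x|_1)^{3/2}$, and \eqref{coer} follows.
\end{proof}

The next lemma says that the energy law survives projection, up to a small error.

\begin{lemma}\label{lem:energy}
For $R>0$ there is a constant $C$ such that, for all $n\ge1$ and
$x\in X_1\cap\cB_R$,
\begin{equation}\label{energy}
\ip{\cF(x)}{DE_n(x)}\ge\tfrac12|DE_n(x)|_1^2
-C\big(n^{-1/4}+|x-P_nx|\big)(1+|x|_1)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $P_nx=(\rho,\bv)$ and $\mu=B_N\rho+f(\rho)$. Then
$q:=DE_n(x)=(B_N^{-1}\Pi_n\mu,\bv)$. Since $\Pi_n\mu-B_N\rho=\Pi_nf(\rho)$, formula
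\eqref{drift} gives
\[
\ip{\cF(P_nx)}{q}=|q|_1^2+\int_\Omega(\bv\cdot\nabla\rho)\,\Pi_nf(\rho).
\]
The function $\bv\cdot\nabla\rho$ is orthogonal in $L^2$ to constants and to
$f(\rho)$, because $\bv$ is orthogonal to $\nabla\rho$ and $\nabla F(\rho)$. We may
therefore subtract the mean-free part of $f(\rho)$ from $\Pi_nf(\rho)$. So the
last integral is at most
\[
\|\bv\cdot\nabla\rho\|\,n^{-1/4}\|\nabla f(\rho)\|\le Cn^{-1/4}\|z(P_nx)\|_4^4
\le Cn^{-1/4}(1+|x|_1)^2
\]
in absolute value. Next, $\ip{\cA(x-P_nx)}{q}=0$, so \eqref{cont} gives
\[
|\ip{\cF(x)-\cF(P_nx)}{q}|\le|N(x)-N(P_nx)|_{-1}|q|_1
\le\tfrac12|q|_1^2+C|x-P_nx|(1+|x|_1)^2 .\qedhere
\]
\end{proof}

Fix $R_0>0$ and put $\cU=\{U\in\Gd:\|U\|\le R_0\}$. A \emph{control} is a
measurable function of time with values in $\cU$. Solutions of \eqref{state} are
understood in the left-hand space of \eqref{class}. Their existence is classical,
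but it also follows quickly from the two lemmas, so we include it.

\begin{proposition}\label{prop:traj}
For $t\in[0,T)$, $x\in\cB_R$ and every control, \eqref{state} has a unique solution
$Y$. Let $\tilde Y$ be the solution with the same control and
$\tilde Y(t)=\tilde x\in\cB_R$. Then, for $s\in[t,T]$,
\begin{gather}
|Y(s)|^2+\int_t^T|Y|_1^2\le C_R,\qquad |Y(s)-x|_{-1}^2\le C_R(s-t),\label{bounds}\\
|Y(s)-\tilde Y(s)|_{-1}^2+\int_t^T|Y-\tilde Y|^2\le C_R|x-\tilde x|_{-1}^2,
\label{stab}
\end{gather}
with $C_R$ independent of $t$ and of the control. For fixed $(t,x)$, we have
$|Y(s)-x|\to0$ as $s\downarrow t$, uniformly in the control.
\end{proposition}

\begin{proof}
Let $Y_n$ solve the ordinary differential equation $Y_n'+P_n\cF(Y_n)=P_nU$ in
$P_nX$, with $Y_n(t)=P_nx$. Put $c=\frac12\sup_{\cU}|U|_{-1}^2$ and fix $R'>0$ with
$(R')^2/2>\sup_{\cB_R}E+cT+1$. As long as $Y_n$ stays in $\cB_{R'}$, inequalities
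\eqref{coer} (with $m=1$) and \eqref{energy} give
\begin{equation}\label{galerkin}
(|Y_n|^2)'+|Y_n|_1^2\le C,\qquad (E(Y_n))'\le c+Cn^{-1/4}(1+|Y_n|_1)^2 .
\end{equation}
The first inequality bounds $\int|Y_n|_1^2$. For large $n$ the second then gives
$E(Y_n)\le\sup_{\cB_R}E+cT+1$, so $Y_n$ never reaches the boundary of $\cB_{R'}$.
Thus $Y_n$ is bounded in $L^\infty(X)\cap L^2(X_1)\cap H^1(X_{-1})$. By the
Aubin--Lions lemma, a subsequence converges to some $Y$ strongly in $L^2(X)$ and
weakly in $L^2(X_1)\cap H^1(X_{-1})$. By \eqref{cont}, $N(Y_n)\to N(Y)$ in
$L^1(X_{-1})$. So $Y$ solves \eqref{state} and satisfies \eqref{bounds}.

For two solutions with the same control, \eqref{mono} gives
\[
(|Y-\tilde Y|_{-1}^2)'+|Y-\tilde Y|^2
\le C(1+|Y|_1+|\tilde Y|_1)^2|Y-\tilde Y|_{-1}^2 .
\]
Gronwall's lemma yields uniqueness and \eqref{stab}. Finally, by \eqref{coer}, $Y$
also satisfies the first inequality in \eqref{galerkin}. Hence, for every $n$,
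\[
|Y(s)-x|^2=|Y(s)|^2-|x|^2-2\ip{Y(s)-x}{x}
\le C\big((s-t)+|P_nx|_1(s-t)^{1/2}+|x-P_nx|\big).
\]
Let $s\downarrow t$ and then $n\to\infty$.
\end{proof}

\section{Dynamic Programming Principle}\label{sec:dpp}

With $Y$ the solution of \eqref{state}, the cost and the value function are
\[
\cJ(t,x;U)=\int_t^Tl(\tau,Y(\tau),U(\tau))\,d\tau+g(Y(T)),\qquad
\cV(t,x)=\inf_{U(\cdot)}\cJ(t,x;U).
\]
In particular $\cV(T,\cdot)=g$. As usual, a \emph{modulus} is a continuous,
nondecreasing, subadditive function on $[0,\infty)$ that vanishes at $0$.

\begin{assumption}\label{ass:cost}
The function $l:(0,T)\times X\times\cU\to\R$ is continuous, $l(\cdot,0,\cdot)$ is
bounded, and $g:X\to\R$. For every $R$ there are a modulus $\sigma_R$ and a
constant $L_R$ such that, for $x=(\rho,\bv)$ and
$\tilde x=(\tilde\rho,\tilde\bv)$ in $\cB_R$,
\begin{align*}
|l(t,x,U)-l(s,\tilde x,U)|&\le\sigma_R(|t-s|)+L_R|x-\tilde x|,\\
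|g(x)-g(\tilde x)|&\le L_R\big(\|\rho-\tilde\rho\|+\|A^{-1/2}(\bv-\tilde\bv)\|\big).
\end{align*}
\end{assumption}

This is \cite[Assumption 3.1]{DP}, with its growth conditions reduced to a bound at
$x=0$. By uniqueness of trajectories, for $t\le s\le T$,
\begin{equation}\label{split}
\cJ(t,x;U)=\int_t^sl(\tau,Y(\tau),U(\tau))\,d\tau+\cJ(s,Y(s);U).
\end{equation}

\subsection{Continuity of the value function}

\begin{theorem}\label{thm:cont}
Under Assumption \ref{ass:cost}, $\cV$ is bounded on $[0,T]\times\cB_R$ for every
$R$, and on this set
\[
|\cV(t,x)-\cV(s,y)|\le C_R\big(|t-s|^{1/4}+|x-y|_{-1}^{1/2}\big).
\]
In particular, $\cV$ is weakly sequentially continuous, and $\cV(t,\cdot)\to g$
uniformly on balls as $t\uparrow T$.
\end{theorem}

\begin{proof}
Boundedness follows from \eqref{bounds}. Since $\|\rho\|^2\le|x||x|_{-1}$, we have
$|g(x)-g(y)|\le C|x-y|_{-1}^{1/2}$ on each ball. So \eqref{stab} gives
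$|\cJ(s,x;U)-\cJ(s,y;U)|\le C|x-y|_{-1}^{1/2}$ on each ball. For $t\le s$, this
estimate, \eqref{split} and \eqref{bounds} give
\[
|\cJ(t,x;U)-\cJ(s,x;U)|\le C(s-t)+C|Y(s)-x|_{-1}^{1/2}\le C(s-t)^{1/4}.
\]
Both bounds are uniform in $U$, so they pass to the infimum.
\end{proof}

\subsection{The principle of optimality}

\begin{theorem}\label{thm:dpp}
Under Assumption \ref{ass:cost}, for $0\le t\le s\le T$ and $x\in X$,
\[
\cV(t,x)=\inf_{U(\cdot)}\Big\{\int_t^sl(\tau,Y(\tau),U(\tau))\,d\tau
+\cV(s,Y(s))\Big\}.
\]
\end{theorem}

\begin{proof}
The restrictions of a control to $[t,s]$ and $(s,T]$ can be chosen independently.
In \eqref{split}, take the infimum over the second restriction and then over the
first.
\end{proof}

\section{Hamilton--Jacobi--Bellman equations}\label{sec:hjb}

Given $H:(0,T)\times X\times X_1\to\R$, we consider the equation
\begin{equation}\label{hjb}
\cV_t-\ip{\cF(x)}{D\cV}+H(t,x,D\cV)=0\quad\text{in }(0,T)\times X,
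\end{equation}
with terminal value $g$. The Hamiltonian of the control problem is
\begin{equation}\label{bellman}
H(t,x,p)=\inf_{U\in\cU}\big\{\ip{U}{p}+l(t,x,U)\big\},
\end{equation}
which is finite for every $p\in X$.

In \cite{DP} derivatives are represented through the $L^2$ pairing. If
$D\Psi=(\psi,\bw)$, then $(\partial_\rho\Psi,\partial_{\bv}\Psi)=(B_N\psi,\bw)$ in
their notation, and our $H(t,x,(\psi,\bw))$ is their $H(t,\rho,\bv,B_N\psi,\bw)$.
With this translation, the next two definitions are
\cite[Definitions 4.2 and 4.3]{DP}.

\begin{definition}
A test function is a function $\Psi(t,x)=\xi(t,x)+\delta(t)h_m(x)$, where $m\ge1$,
$\delta\in C^1(0,T)$ is positive, $\xi\in C^1((0,T)\times X)$, and $D\xi$ is
continuous from $(0,T)\times X$ to $X_1$.
\end{definition}

\begin{definition}
A weakly sequentially upper semicontinuous $\cV_1:(0,T)\times X\to\R$ is a
viscosity subsolution of \eqref{hjb} if, for every test function $\Psi$, at every
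global maximum point $(t,x)$ of $\cV_1-\Psi$ we have $x\in X_1$ and
\begin{equation}\label{sub}
\Psi_t-\ip{\cF(x)}{D\Psi}+H(t,x,D\Psi)\ge0 .
\end{equation}
A weakly sequentially lower semicontinuous $\cV_2:(0,T)\times X\to\R$ is a
viscosity supersolution if, for every test function $\Psi$, at every global minimum
point $(t,x)$ of $\cV_2+\Psi$ we have $x\in X_1$ and
\begin{equation}\label{super}
-\Psi_t+\ip{\cF(x)}{D\Psi}+H(t,x,-D\Psi)\le0 .
\end{equation}
A viscosity solution is a function with both properties.
\end{definition}

\begin{theorem}\label{thm:existence}
Under {\rm(A1)} and Assumption \ref{ass:cost}, the value function is a viscosity
solution of \eqref{hjb} with the Hamiltonian \eqref{bellman}.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:cont}, $\cV$ is weakly sequentially continuous. Fix a test
function $\Psi=\xi+\delta h_m$ and set
\[
\Gamma(t,x)=
\begin{cases}
\ip{\cF(x)}{D\Psi(t,x)}-\Psi_t(t,x),&x\in X_1,\\
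+\infty,&x\in X\setminus X_1 .
\end{cases}
\]

\textbf{Step 1: $\Gamma$ is lower semicontinuous on $(0,T)\times X$.}
Let $(t_k,x_k)\to(t,x)$ strongly, with $\Gamma(t_k,x_k)\le c<\infty$. Since
$D\xi(t_k,x_k)$ converges in $X_1$, Lemma \ref{lem:drift} gives
\[
c\ge\delta(t_k)|x_k|_1^2-C(1+|x_k|_1).
\]
So $x_k$ is bounded in $X_1$. Hence $x\in X_1$, and $x_k\rightharpoonup x$ and
$D\Psi(t_k,x_k)\rightharpoonup D\Psi(t,x)$ in $X_1$. By \eqref{cont},
$N(x_k)\to N(x)$ strongly in $X_{-1}$. In the decomposition
\[
\Gamma=-\Psi_t+\ip{N(x)}{D\Psi}+\ip{\cA x}{D\xi}+\delta\ip{\cA x}{Dh_m},
\]
the first three terms therefore converge along the sequence. The last is a
combination of $\|\nabla B_N\rho_k\|^2$ and $\|\nabla\bv_k\|^2$ with positive
convergent coefficients. Weak lower semicontinuity of norms gives $\Gamma(t,x)\le c$.

\textbf{Step 2: Short-time expansions.}
Fix $(t,x)$, put $p=D\Psi(t,x)\in X$, and let $Y$ solve \eqref{state}. For a
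function $W$ write $[W]_\epsilon=W(t+\epsilon,Y(t+\epsilon))-W(t,x)$, where
$0<\epsilon<T-t$. The chain rule gives
\[
[\Psi]_\epsilon=\int_t^{t+\epsilon}
\big(\ip{U(s)}{D\Psi(s,Y(s))}-\Gamma(s,Y(s))\big)\,ds .
\]
To justify it, apply the ordinary chain rule to $\Psi(s,P_nY(s))$ and let
$n\to\infty$. Indeed, $P_nY\to Y$ in $C(X)\cap L^2(X_1)\cap H^1(X_{-1})$, and so
$D\Psi(\cdot,P_nY)\to D\Psi(\cdot,Y)$ in $L^2(X_1)$.

Let $c$ be any real number with $c<\Gamma(t,x)$. By Step 1, $\Gamma>c$ near
$(t,x)$. By Proposition \ref{prop:traj}, $Y(s)\to x$ in $X$ as $s\downarrow t$,
uniformly in the control. Hence, uniformly in the control,
\begin{equation}\label{exp1}
[\Psi]_\epsilon\le\int_t^{t+\epsilon}\big(\ip{U(s)}{p}-c\big)\,ds+o(\epsilon).
\end{equation}
The same uniform convergence, Assumption \ref{ass:cost} and Theorem \ref{thm:dpp}
give
\begin{equation}\label{exp2}
\inf_{U(\cdot)}\Big\{\int_t^{t+\epsilon}l(t,x,U(s))\,ds+[\cV]_\epsilon\Big\}
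=o(\epsilon).
\end{equation}

\textbf{Step 3: The viscosity inequalities.}
If $\cV-\Psi$ has a maximum at $(t,x)$, then $[\cV]_\epsilon\le[\Psi]_\epsilon$.
By \eqref{exp1} with constant controls, the infimum in \eqref{exp2} is at most
$\epsilon(H(t,x,p)-c)+o(\epsilon)$. So $c\le H(t,x,p)$.

If $\cV+\Psi$ has a minimum at $(t,x)$, then $[\cV]_\epsilon\ge-[\Psi]_\epsilon$.
By \eqref{exp1}, the infimum is at least $\epsilon(H(t,x,-p)+c)+o(\epsilon)$. So
$c\le-H(t,x,-p)$.

Since $c<\Gamma(t,x)$ was arbitrary, $\Gamma(t,x)\le H(t,x,p)$ in the first case
and $\Gamma(t,x)\le-H(t,x,-p)$ in the second. In both cases $\Gamma(t,x)$ is
finite, so $x\in X_1$. The two inequalities are then \eqref{sub} and \eqref{super}.
\end{proof}

\section{Uniqueness}\label{sec:unique}

In this section $H$ need not come from a control problem.

\begin{assumption}\label{ass:H}
There are moduli $\omega$ and $\omega_R$, $R>0$, such that, for $t,s\in(0,T)$,
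$x,y\in X$ and $p,q\in X_1$,
\begin{align}
|H(t,x,p)-H(t,y,p)|&\le\omega_R(|x-y|)+\omega(|x-y|\,|p|_1)
&&\text{if }|x|,|y|\le R,\label{H1}\\
|H(t,x,p)-H(t,x,q)|&\le\omega\big((1+|x|)\,|p-q|_1\big),\label{H2}\\
|H(t,x,p)-H(s,x,p)|&\le\omega_R(|t-s|)&&\text{if }|x|,|p|_1\le R.\label{H3}
\end{align}
\end{assumption}

These conditions follow from \cite[Assumption 5.1]{DP}, because
$\|\nabla B_N\psi\|+\|\bw\|\le C|(\psi,\bw)|_1$. They hold for \eqref{bellman}
under Assumption \ref{ass:cost}, with $\omega$ linear and
$\omega_R(\tau)=\sigma_R(\tau)+L_R\tau$.

\begin{theorem}\label{thm:comparison}
Assume {\rm(A1)} and Assumption \ref{ass:H}, and let $g:X\to\R$. Let $\cV_1$ be a
viscosity subsolution and $\cV_2$ a viscosity supersolution of \eqref{hjb}. Suppose
that, for every $R$, the functions $\cV_1$ and $-\cV_2$ are bounded above on
$(0,T)\times\cB_R$ and
\begin{equation}\label{terminal}
\lim_{t\uparrow T}\,\sup_{x\in\cB_R}
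\big[(\cV_1(t,x)-g(x))_++(g(x)-\cV_2(t,x))_+\big]=0 .
\end{equation}
Then $\cV_1\le\cV_2$ on $(0,T)\times X$.
\end{theorem}

The definition of solution refers to global extrema. The following lemma provides
them without a growth condition.

\begin{lemma}\label{lem:cutoff}
Let $Z:X\to\R$ be weakly sequentially upper semicontinuous and let $R\ge1$ be an
integer. There is a weakly sequentially continuous $\zeta\in C^1(X)$, with
$D\zeta:X\to X_1$ continuous, such that $\zeta\ge0$, $\zeta=0$ on $\cB_R$, and
$Z-\zeta$ is bounded above.
\end{lemma}

\begin{proof}
The function $\chi_{j,n}(x)=n(|P_nx|^2-j^2)_+^2$ vanishes on $\cB_j$. For every
weakly sequentially upper semicontinuous $W:X\to\R$,
\[
\limsup_{n\to\infty}\,\max_{\cB_{j+1}}(W-\chi_{j,n})\le\max_{\cB_j}W .
\]
Indeed, at maximum points $x_n$ the numbers $\chi_{j,n}(x_n)\le W(x_n)-W(0)$ are
bounded, so $\limsup|P_nx_n|\le j$. Hence every weak subsequential limit of $x_n$
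lies in $\cB_j$, and semicontinuity gives the claim.

Starting from $Z_R=Z$, we can therefore choose $n_R,n_{R+1},\dots$ successively so
that $Z_{j+1}=Z_j-\chi_{j,n_j}$ satisfies
$\max_{\cB_{j+1}}Z_{j+1}\le\max_{\cB_j}Z_j+2^{-j}$. Put
$\zeta=\sum_{j\ge R}\chi_{j,n_j}$. On each ball only finitely many terms are
nonzero, so $\zeta$ has the stated regularity. On $\cB_j$, $j\ge R$, we have
$Z-\zeta=Z_j\le\max_{\cB_R}Z+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
Suppose not. Then there are $(\bar t,\bar x)$ and $\beta>0$ with
$(\cV_1-\cV_2)(\bar t,\bar x)>2\beta/\bar t$.

\textbf{Step 1: The penalties.}
Put $\eta=\beta/(2T^2)$. By subadditivity there is $L>0$ with
$\omega(\tau)\le\eta+L\tau$ for all $\tau\ge0$. Put $K=2L^2$, and fix an integer
$R\ge1$ with $e^{-KT}R^2/2>E(\bar x)$. Choose a nondecreasing $G\in C^1(\R)$ that
vanishes on $(-\infty,E(\bar x)]$ and satisfies
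$G(e^{-KT}j^2/2)\ge\sup_{(0,T)\times\cB_{j+1}}(\cV_1-\cV_2)$ for all integers
$j\ge R$. Since $E(x)\ge|x|^2/2$, we have $|\bar x|<R$ and
\begin{equation}\label{outside}
(\cV_1-\cV_2)(t,x)\le G(e^{-Kt}E(x))\qquad\text{if }|x|\ge R.
\end{equation}
By \eqref{terminal} there is $T'\in(\bar t,T)$ such that
\begin{equation}\label{late}
\cV_1-\cV_2\le2\beta/T\qquad\text{on }[T',T)\times\cB_R .
\end{equation}

The $C^1$ function $b(t)=\beta/t+(t-T')_+^2/(T-t)$ tends to infinity at both ends
of $(0,T)$. This keeps almost maximizing times away from $0$ and $T$ in
\[
Z(x)=\sup_{0<t<T}\big[\max\{\cV_1(t,x),-\cV_2(t,x)\}-b(t)\big],
\]
so the real-valued function $Z$ is weakly sequentially upper semicontinuous. Take
$\zeta$ from Lemma \ref{lem:cutoff}.

By \eqref{coer} with $m=1$, there is $C_0>0$ such that
\begin{equation}\label{I0}
I_0(x):=-\ip{\cF(x)}{2x}+2L(1+|x|)|x|_1\le C_0-\tfrac12(1+|x|_1)^2
\qquad\text{on }X_1\cap\cB_R .
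\end{equation}
Fix $\kappa>0$ so small that $2\kappa C_0<\eta$ and
$(\cV_1-\cV_2)(\bar t,\bar x)>2\beta/\bar t+2\kappa|\bar x|^2$. Set
\[
\theta(t,x)=b(t)+\zeta(x)+\kappa|x|^2,\qquad
\Phi(t,x)=(\cV_1-\cV_2-2\theta)(t,x)-G(e^{-Kt}E(x)).
\]
Then $\theta$ is a test function, since $|x|^2=h_1(x)-2$. We have
$\Phi(\bar t,\bar x)>0$. By \eqref{outside} and \eqref{late},
\begin{equation}\label{inside}
\Phi(t,x)>0\quad\Longrightarrow\quad |x|<R\ \text{ and }\ t<T'.
\end{equation}
All these choices stay fixed from now on.

\textbf{Step 2: Doubling the variables.}
Choose $\gamma_n\in(0,1/n)$ with $\omega_n(\gamma_n)\le1/n$, and define
\begin{gather*}
\Phi_n(t,s,x,y)=(\cV_1-\theta)(t,x)-(\cV_2+\theta)(s,y)-G(e^{-Kt}E_n(x))-d_n,\\
d_n=\frac n2|x-y|_{-1}^2+\frac{(t-s)^2}{\gamma_n^2}.
\end{gather*}
By the choice of $\zeta$, both $\cV_1-\theta$ and $-\cV_2-\theta$ are at most
$C-\kappa|x|^2$. On a superlevel set of either function, $|x|$ is therefore
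bounded, and then so is $b(t)$. Thus these sets are weakly sequentially compact in
$(0,T)\times X$. Being weakly sequentially upper semicontinuous, $\Phi_n$ attains
its maximum over $(0,T)^2\times X^2$ at some $(t_n,s_n,x_n,y_n)$. From now on $d_n$
is evaluated at this point.

Since $\Phi_n(t,t,x,x)\to\Phi(t,x)$ for each $(t,x)$,
\begin{equation}\label{liminf}
\liminf_{n\to\infty}\Phi_n(t_n,s_n,x_n,y_n)\ge\sup\Phi>0 .
\end{equation}
So the maximum points stay in fixed superlevel sets and $d_n$ is bounded. Along a
subsequence, $t_n$ and $s_n$ have a common limit $\hat t\in(0,T)$, and $x_n$, $y_n$
and $P_nx_n$ have a common weak limit $\hat x$.

Expand $\theta$ into its three terms. By semicontinuity, each summand of
$\Phi_n(t_n,s_n,x_n,y_n)$ has upper limit at most the corresponding summand of
$\Phi(\hat t,\hat x)$, where $-d_n$ corresponds to $0$. By \eqref{liminf}, the sum
has lower limit at least $\Phi(\hat t,\hat x)$. Hence every summand converges to
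its counterpart, and $\Phi(\hat t,\hat x)>0$. In particular $|x_n|$ and $|y_n|$
tend to $|\hat x|$, so $x_n$ and $y_n$ converge strongly. We conclude that
\begin{equation}\label{limits}
d_n\to0,\qquad|x_n-y_n|\to0,\qquad|x_n-P_nx_n|\to0 .
\end{equation}
By \eqref{inside}, $|x_n|,|y_n|<R$ and $t_n,s_n<T'$ for large $n$. So
$\theta(t,x)=\beta/t+\kappa|x|^2$ near $(t_n,x_n)$ and near $(s_n,y_n)$.

\textbf{Step 3: The contradiction.}
Take $n$ large and drop the index from the maximum point. Put
\[
p=n\cA^{-1}(x-y),\qquad q=DE_n(x),\qquad a=e^{-Kt}G'(e^{-Kt}E_n(x)).
\]
The numbers $a$ are nonnegative and bounded in $n$. The gradients of $E_n$ and of
$|\cdot|_{-1}^2$ are continuous from $X$ to $X_1$. Hence freezing either pair of
variables in $\Phi_n$ produces a test function in the other pair. Therefore
$x,y\in X_1$ and
\begin{align*}
-\frac\beta{t^2}+\frac{2(t-s)}{\gamma_n^2}-aKE_n(x)
-\ip{\cF(x)}{p+aq+2\kappa x}+H(t,x,p+aq+2\kappa x)&\ge0,\\
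\frac\beta{s^2}+\frac{2(t-s)}{\gamma_n^2}
-\ip{\cF(y)}{p-2\kappa y}+H(s,y,p-2\kappa y)&\le0 .
\end{align*}
Subtract, and use \eqref{H2} to replace the last argument of each Hamiltonian by
$p$. Since $2\beta/T^2=4\eta$, we obtain
\begin{equation}\label{main}
4\eta\le2\eta+\kappa\big(I_0(x)+I_0(y)\big)+I_1+aI_2,
\end{equation}
where
\begin{align*}
I_1&=-\ip{\cF(x)-\cF(y)}{p}+H(t,x,p)-H(s,y,p),\\
I_2&=-\ip{\cF(x)}{q}+L(1+|x|)|q|_1-KE_n(x).
\end{align*}

Let $M=1+|x|_1+|y|_1$, and write $o(1)$ for numbers that tend to zero as
$n\to\infty$. By \eqref{I0},
\[
I_0(x)+I_0(y)\le2C_0-\tfrac14M^2 .
\]
For large $n$ we have $|x|\le n$, $|p|_1=n|x-y|_{-1}\le n$ and
$|t-s|\le\gamma_n$. So \eqref{mono}, \eqref{H3} and \eqref{H1} give
\begin{align*}
I_1&\le-\frac n2|x-y|^2+CM^2d_n+\frac1n+\omega_R(|x-y|)+\eta
+Ln|x-y|\,|x-y|_{-1}\\
&\le\eta+(CM^2+L^2)d_n+o(1)\le\eta+o(1)M^2,
\end{align*}
where we used Young's inequality and \eqref{limits}. Next,
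$L(1+|x|)|q|_1\le\frac12|q|_1^2+L^2(1+|x|^2)$ and $KE_n(x)\ge L^2(1+|P_nx|^2)$. So
\eqref{energy} and \eqref{limits} give
\[
I_2\le L^2|x-P_nx|^2+C\big(n^{-1/4}+|x-P_nx|\big)M^2\le o(1)M^2 .
\]
Inserting the three bounds in \eqref{main} yields
\[
\eta\le2\kappa C_0-\Big(\frac\kappa4-o(1)\Big)M^2 .
\]
For large $n$ this contradicts $2\kappa C_0<\eta$.
\end{proof}

\begin{corollary}\label{cor:main}
Assume {\rm(A1)} and Assumption \ref{ass:cost}, and let $H$ be given by
\eqref{bellman}. Then the value function is the unique viscosity solution of
\eqref{hjb} that, for every $R$, is bounded on $(0,T)\times\cB_R$ and converges to
$g$ uniformly on $\cB_R$ as $t\uparrow T$.
\end{corollary}

\begin{proof}
By Theorems \ref{thm:cont} and \ref{thm:existence}, $\cV$ is such a solution. Given
another one, apply Theorem \ref{thm:comparison} in both directions.
\end{proof}

\end{document}
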